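\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Width at Which SGD Learns the Conjugate Kernel Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely (2017) proved that SGD on all layers of a randomly initialized network competes, to within $\epsilon$, with every function of norm at most $M$ in the conjugate kernel space. That result needs width of order $M^6/\epsilon^4$, and both the width and the number of steps are exponential in the depth. For ReLU networks and the same algorithm, we show that width $\tilde O(M^2(1+M^2)/\epsilon^2)$ suffices, up to factors polynomial in the size of the architecture and the input. The number of steps is $O(M^2/\epsilon^2)$, with a universal constant. The architecture may be any directed acyclic graph, of any depth.

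We also show that this width is optimal in both $M$ and $\epsilon$, up to logarithms. Below it, there are problems on which gradient descent never comes within $\epsilon$ of the kernel class, although training only the last layer succeeds at width $\tilde O(M^2/\epsilon^2)$.
\end{abstract}

\section{Introduction}

Daniely, Frostig and Singer \cite{DFS} describe a network architecture by a graph $\cs$, its skeleton, and attach to it a kernel, the conjugate kernel. Daniely \cite{D17} showed that SGD learns the ball of radius $M$ in the kernel space, for every distribution and every convex Lipschitz loss. For a ReLU skeleton of depth $D$, the best parameters in that theorem give
\[
T\approx \mathcal C^2\,\frac{M^2}{\epsilon^2}\ \text{ steps at width }\ r\approx \mathcal C^4\,\frac{M^6}{\epsilon^4},\qquad\text{where } \mathcal C\ge 32^{D/2}.
\]
So the guarantee is polynomial only up to logarithmic depth. The paper also raises the question of how far the degrees of these polynomials can be lowered.

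We determine the right degrees in $M$ and $1/\epsilon$, and remove the restriction on the depth. The initialization, the update rule and the form of the guarantee are those of \cite{D17}.
\begin{itemize}
\item \emph{Upper bound} (Theorem \ref{thm:upper}). For every ReLU skeleton, $O(M^2/\epsilon^2)$ steps suffice, as for SGD in the kernel space itself. The width needed is $\tilde O(M^2(1+M^2)/\epsilon^2)$ times a polynomial in the size of the skeleton and the input. For a fully connected network with $D$ hidden layers on the sphere in $\R^d$, it is
\[
\tilde O\left(\frac{D^3M^2+D^5M^4}{\epsilon^2}+D^2d\right).
\]
\item \emph{Lower bound} (Theorem \ref{thm:lower}). Already for a skeleton with two hidden nodes, width $\tilde\Omega(M^2(1+M^2)/\epsilon^2)$ is necessary for such a guarantee. A smaller learning rate or a longer run does not help.
\end{itemize}
The factor $1+M^2$ is not needed to represent the class, nor to learn it with frozen hidden layers. It is the worst case cost of training the hidden layers. In our example, an easy part of the task drives away every neuron that a harder part needs, and these neurons never return.

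\subsection{Related work}
\paragraph{Guarantees on SGD for deep networks.} Most work after \cite{D17} uses the neural tangent kernel \cite{JGH}. Polynomial dependence on the depth of a ReLU network was obtained for the training loss in \cite{ALS,ZCZG}, and for classification error in \cite{CG}. For fully connected networks with the logistic loss and tangent margin $\gamma$, width $\tilde O(D^{22}/\gamma^8)$ suffices \cite{CCZG}; for optimization this was lowered to $\tilde O(D^{16}/\gamma^8)$ \cite{LLGY}. For the square loss, Zhou et al.\ \cite{Z26} obtain minimax rates. Their linearization of gradient descent requires width of order at least $D^{22}d^3(\eta T)^7$, where $\eta T$ is the training time. These results use another kernel and particular losses, so they neither imply ours nor follow from it. In Theorem \ref{thm:upper} the corresponding term is $D^5$ times the square of the training time. Linearization of networks on general acyclic graphs is studied in \cite{ZLB}. For depth two, near optimal network size is achieved in \cite{D20}, with a duplicated initialization and large output weights.

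\paragraph{Connection to kernels.} One layer of random features approximates its kernel space at rate $r^{-1/2}$ \cite{RR,Bach}. For deep networks, \cite{DFS,D17} give $r^{-1/4}$. Takhanov \cite{Tak} obtains $r^{-1/2}$ for smooth activations, with constants exponential in the depth, when every top neuron has its own independent subnetwork. One step of our upper bound is to prove this rate for ordinary ReLU networks, with constants polynomial in the depth.

\paragraph{Failures of gradient descent.} The motion of ReLU kinks during training is described in \cite{Wil}. Holzm\"uller and Steinwart \cite{HS} and Boursier and Flammarion \cite{BF} give examples in which two layer networks stall at a linear predictor. We use the same reason for stalling: a neuron that is affine on some data receives no gradient from a residual orthogonal to affine functions. Our construction reaches such a state from an initialization that already approximates the kernel class, at widths all the way up to the upper bound.

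\subsection{Discussion and future directions}
We treat the ReLU with a zero initialized prediction layer. The theorems of \cite{D17} on bounded smooth activations are not addressed. Our polynomial dependence on the skeleton and the input dimension is surely not optimal. For shallow skeletons of large degree it can exceed that of \cite{D17}, and our additive dimension term is larger than the term $d$ there.

The lower bound uses one skeleton and large batches. This shows that a theorem covering all skeletons and batch sizes cannot be improved. It leaves open whether fully connected networks, or small batches, can avoid the factor $M^2$.

\section{Preliminaries}
\paragraph{Notation.} The letters $c,C$ and the symbols $\lesssim,\gtrsim,O(\cdot)$ refer to universal constants. In a hypothesis, $\gtrsim$ asks for a large enough constant. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We write $\bar Z=Z/\|Z\|$, and let $\bar 0$ be a fixed unit vector.

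\paragraph{Supervised learning.} Inputs $\x=(\x^1,\dots,\x^n)$ lie in $\cx=(\mathbb S^{d-1})^n$. The loss $\ell:\R^k\times\mathcal Y\to[0,\infty)$ is convex and $1$-Lipschitz in its first argument. For a distribution $\cd$ on $\cx\times\mathcal Y$ let $\cl_\cd(h)=\E\,\ell(h(\x),y)$. We assume $\cl_\cd(0)<\infty$.

\paragraph{Computation skeletons.} A skeleton $\cs$ is a directed acyclic graph with $n$ input nodes and a single sink $o$. The non-input nodes, which include $o$, are called hidden. The depth of a node is the length of the longest path to it. We let $N$ be the number of hidden nodes, $D$ the depth of $o$, and $\Delta$ the largest in-degree. Fix a bias parameter $\beta\in[0,1]$ and put $p_v=(1-\beta)/|\In(v)|$, where $\In(v)$ is the set of in-neighbors of $v$.

\paragraph{Neural network learning.} Let $\sigma(t)=\sqrt2\max(t,0)$ and $\sigma'(t)=\sqrt2\cdot 1[t>0]$. The network $\mathcal N(\cs,r,k)$ of width $r$ has $R_v=\x^i$ at the $i$th input node, and
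\[
R_v=\sigma\Big(\sum_{u\in\In(v)}W^{vu}R_u+b^v\Big)\in\R^r
\]
at a hidden node. Its output is $W^{\rm pred}R_o\in\R^k$.

Initially $W^{\rm pred}=0$, and all other entries are independent centered Gaussians. The variance is $p_v$ in $W^{vu}$ if $u$ is an input, $p_v/r$ if $u$ is hidden, and $\beta$ in $b^v$. A step of SGD draws $m$ fresh examples, back-propagates a subgradient of their average loss, and updates all weights and biases with the same learning rate $\eta$. We allow $m=\infty$, meaning exact gradients. The predictor after $t$ steps is $f^t$.

\paragraph{Kernel classes.} For a kernel $K$, the norm of its reproducing kernel Hilbert space is $\|\cdot\|_K$. For $\R^k$-valued functions, squared norms are summed over the coordinates. We write $K\preceq K'$ if $K'-K$ is a kernel. Products and powers of kernels are pointwise, and by the Schur product theorem they respect $\preceq$.

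For standard Gaussians $g,g'$ with correlation $\rho$ we have \cite{CS,DFS}
\[
\hat\sigma(\rho):=\E\,\sigma(g)\sigma(g')=\frac\rho2+q(\rho),\qquad
q(\rho)=\frac{\sqrt{1-\rho^2}+\rho\arcsin\rho}{\pi}=\sum_{j\text{ even}}b_j\rho^j .
\]
Here $q'(\rho)=\arcsin(\rho)/\pi$ and $q(1)=q'(1)=1/2$. The identity $(1-\rho^2)q''=q-\rho q'$ gives
\begin{equation}\label{eq:b}
b_0=\frac1\pi,\qquad b_{j+2}=\frac{(j-1)^2}{(j+1)(j+2)}\,b_j .
\end{equation}
Put $\kappa_v(\x,\x')=\ip{\x^i,\x'^i}$ at the $i$th input, and $\kappa_v=\hat\sigma(\beta+p_v\sum_{u\in\In(v)}\kappa_u)$ at a hidden node. The conjugate kernel is $\kappa=\kappa_o$. Our benchmark is
\[
\opt_M=\min\{\cl_\cd(h):\|h\|_\kappa\le M\}.
\]

\section{Main results}

\begin{theorem}\label{thm:upper}
Let $\cs$ be any skeleton, $M,\epsilon>0$, $\delta\in(0,1)$ and $L=2\log(10r/\delta)$. Run SGD on $\mathcal N(\cs,r,k)$ with
\begin{itemize}
\item $\eta=\eta'/r$, where $0<\eta'\le\epsilon/8$,
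\item $T\ge 75M^2/(\eta'\epsilon)$ steps,
\item $r\gtrsim L^3\left(D^3M^2/\epsilon^2+D^3N^2\Delta\,(T\eta')^2+DNnd\right)$,
\item any batch size $m\le\infty$.
\end{itemize}
With probability at least $1-\delta$ over the initialization, some $t<T$ satisfies $\E\,\cl_\cd(f^t)\le\opt_M+\epsilon$, the expectation being over the examples.
\end{theorem}

We may assume $\epsilon\le M$, since otherwise $f^0=0$ is good enough. Taking $\eta'=\epsilon/8$ and $T=\lceil600M^2/\epsilon^2\rceil$, the requirement becomes
\[
\frac r{L^3}\gtrsim \frac{D^3M^2\,(1+N^2\Delta M^2)}{\epsilon^2}+DNnd .
\]
A fully connected network on the sphere has $n=\Delta=1$ and $N=D$.

For the lower bound, let $\cs_0$ be the skeleton with two inputs and two hidden nodes $v,o$, in which $v$ reads the second input, and $o$ reads $v$ and the first input.

\begin{theorem}\label{thm:lower}
There is a universal $r_0$ for which the following holds. Let $\cs=\cs_0$, $\beta=0$, $M>0$, $0<\epsilon\le1$ and
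\[
r_0\le r\le\frac{M^2(1+M^2)}{\epsilon^2\log^{10}r}.
\]
There are $d\lesssim\log r$, $k$, a convex $1$-Lipschitz loss and a finitely supported $\cd$ such that, for every learning rate $\eta=\eta'/r$ with $0<\eta'\le\epsilon$:
\begin{itemize}
\item If $m=\infty$, then with probability at least $0.9$, $\cl_\cd(f^t)>\opt_M+\epsilon$ for all $t\ge0$.
\item For every $T$ and all sufficiently large finite $m$, the same holds for all $t\le T$.
\end{itemize}
\end{theorem}

\subsection{Implications}
The corollary of \cite{D17} on polynomials extends from logarithmic to polynomial depth.

\begin{corollary}\label{cor:poly}
Fix $j_0$. Let $\cs$ be the fully connected skeleton on $\mathbb S^{d-1}$ with $D\ge2$ hidden layers, and let $\beta\le1/D$. With $r$ and $T$ polynomial in $D,d,Q,1/\epsilon$ and $\log(1/\delta)$, the guarantee of Theorem \ref{thm:upper} holds against all polynomials of degree at most $j_0$ whose coefficient vector has norm at most $Q$.
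\end{corollary}

\subsection{Extensions}
The factor $1+M^2$ disappears if the hidden layers are slowed down. Scaling the output is a known way to do this \cite{COB,D20}.

\begin{corollary}\label{cor:scale}
Let $\epsilon\le M$, $T=\lceil600M^2/\epsilon^2\rceil$ and $r\gtrsim L^3(D^3M^2/\epsilon^2+D^3N^2\Delta+DNnd)$. The conclusion of Theorem \ref{thm:upper} holds in each of the following cases.
\begin{itemize}
\item Only $W^{\rm pred}$ is trained, and $\eta=\epsilon/(8r)$.
\item All layers are trained, the output is multiplied by $\alpha=M^2/\epsilon$, and $\eta=\epsilon/(8\alpha^2r)$.
\end{itemize}
\end{corollary}
The first case in the proof of Theorem \ref{thm:lower} shows that width $\tilde\Omega(M^2/\epsilon^2)$ is needed however the weights are chosen.

\section{Proofs}
\paragraph{Notation.} Let $\W$ collect the hidden weights and biases, with the Euclidean norm, and let $\W_0$ be its initial value. Put $\phi_v=R_v/\sqrt r$ at hidden nodes, $\phi_v=R_v$ at inputs, and $A=\sqrt r\,W^{\rm pred}$. The output is then $A\phi_o$. For vectors $(\psi_u)$ let
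\[
[\psi]_v=\sqrt\beta\oplus\bigoplus_{u\in\In(v)}\sqrt{p_v}\,\psi_u .
\]
At initialization $\phi_v=\sigma(G_v[\phi]_v)/\sqrt r$, where the $G_v$ are independent standard Gaussian matrices. Under the hypotheses of Theorem \ref{thm:upper}, $N,n,d\le r$, so $L\ge\log(rN)$.

\begin{fact}\label{fact}
Let $p\ge2$.
\begin{enumerate}
\item If $p\ge L$, a maximum of at most $e^L$ variables satisfies $\|\max_i|\xi_i|\|_{L^p}\le e\max_i\|\xi_i\|_{L^p}$.
\item A $1$-Lipschitz function $\xi\ge0$ of a standard Gaussian vector satisfies $\big\|\xi-\|\xi\|_{L^2}\big\|_{L^p}\lesssim\sqrt p$.
\item Independent centered variables satisfy $\|\sum\xi_i\|_{L^p}\lesssim\sqrt p\,\|\sum\xi_i\|_{L^2}+p\,\|\max_i|\xi_i|\|_{L^p}$ \cite{Pin}.
\item If $a$ is constant and $\E\xi=0$, then $\|a+\xi\|_{L^p}^2\le a^2+(p-1)\|\xi\|_{L^p}^2$ \cite{Rio}.
\item Let $\xi_1,\dots,\xi_r$ be i.i.d., with $\E\xi_i\le1$ and $0\le\xi_i\le2g_i^2$ for standard Gaussians $g_i$. If $p\le r/8$, then $\|\frac1r\sum\xi_i\|_{L^p}\le e^{Cp/r}$.
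\end{enumerate}
\end{fact}
Item 1 follows by summing $p$th moments, and item 2 is Gaussian concentration. Item 5 follows from $t^p\le e^{p(t-1)}$ and from $\E e^{s(\xi_i-1)}\le e^{Cs^2}$ for $0\le s\le1/8$.

\subsection{Overview}
The upper bound follows the plan of \cite{D17}. We find a good prediction matrix at initialization, show that it stays good, and apply the regret bound of online gradient descent to the last layer. Each of the three parts needs a sharper estimate.

Section \ref{sec:bound} bounds the Lipschitz constant of $\W\mapsto\phi_o$ near $\W_0$ by a polynomial in the skeleton. Section \ref{sec:opt} uses the observation that until SGD succeeds, the prediction layer has expected norm $O(M)$, so the hidden layers receive small gradients. Section \ref{sec:init} constructs the prediction matrix. It replaces infinite layers by finite ones, one depth at a time, and measures the resulting error in the geometry of the kernel instead of entry by entry. Section \ref{sec:lower} proves the lower bound.

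\subsection{Boundedness of the representation}\label{sec:bound}
Put
\[
\Lambda=\sqrt{DN},\qquad \Gamma=C\Lambda L\sqrt{D\Delta},\qquad B=\frac{c}{\Lambda^3L^2\sqrt{D\Delta}},
\]
with $C$ large and then $c$ small, so that $\Gamma B\le1/4$. Call $\x$ \emph{$B$-good} if, whenever $\|\W-\W_0\|\le B$, we have $\|\phi_o\|\le2$ and the Jacobian of $\W\mapsto\phi_o$ computed by back-propagation has norm at most $\Gamma$. In that case $\phi_o$ is $\Gamma$-Lipschitz on this ball. Indeed, along a segment it is continuous and piecewise polynomial, and back-propagation gives its derivative at all but finitely many points.

\begin{lemma}\label{lem:good}
If $r\gtrsim\Lambda^2L^2nd$, then with probability at least $1-2e^{-L}$ every $\x\in\cx$ is $B$-good.
\end{lemma}
The idea of treating changes in the activation pattern as sparse perturbations comes from \cite{ALS,ZCZG}. To apply it to a general graph we weight the nodes by a random walk.

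\begin{proof}
We first fix $\x$ and show that it is $2B$-good except with probability $\exp(-cr/(\Lambda^2L))$. All nodes named below are hidden. Let $z_v$ be the pre-activation of $v$ divided by $\sqrt r$, so that $\phi_v=\sigma(z_v)$. Let $\Sigma_v={\rm diag}\,\sigma'(z_v)$ at $\W_0$. For $u\ne v$, let $J_{vu}$ be the Jacobian of $z_v$ with respect to $\phi_u$ at $\W_0$.

Consider the walk that moves from a node $w$ to each in-neighbor with probability $p_w$, and otherwise stops. Let $\Pi_{vu}$ be the probability that it visits $u$ when started at $v$. A path contains at most $D$ hidden nodes, so
\[
\sum_u\Pi_{vu}\le D,\qquad\sum_u\sqrt{\Pi_{vu}}\le\Lambda .
\]

\emph{Step 1: Jacobians at initialization.} Let $p=c_0r/\Lambda^2$ with $c_0$ small, and $s=\lfloor p/(20L)\rfloor$. Fix $u$ and unit vectors $a,b$. Put $t_u=b$, and $t_w=\Sigma_wJ_{wu}b$ for $w\ne u$. Then $J_{vu}b=\sum_{w\in\In(v)}W_0^{vw}t_w$.

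Given the weights at smaller depths, the pairs $(z_{v,i},(J_{vu}b)_i)$ are i.i.d.\ centered Gaussian vectors. The second entry has variance $\tau_v^2/r$, where $\tau_v^2=p_v\sum_{w\in\In(v)}\|t_w\|^2$. Each pair is symmetric under negation, so the conditional mean of $\|t_v\|^2$ is at most $\tau_v^2$. Fact \ref{fact}(5) and induction give $\|\tau_v^2\|_{L^p}\le\Pi_{vu}e^{CpD/r}\lesssim\Pi_{vu}$. Hence
\[
\|\ip{a,J_{vu}b}\|_{L^{2p}}\lesssim\sqrt{p\,\Pi_{vu}/r}.
\]
Apply Markov's inequality at level $e^{-2p}$. Take a union bound over $u,v$, over the supports of size $s$ of $a$ and $b$, and over $1/4$-nets on these supports. There are at most $N^2(9r)^{2s}\le e^p$ choices. So except with probability $e^{-p}$, every $s\times s$ submatrix of every $J_{vu}$ has norm at most $\sqrt{\Pi_{vu}}/(4\Lambda)$.

Now split the coordinates into $\lceil r/s\rceil\lesssim\Lambda^2L$ blocks. It follows that any $s$ rows or $s$ columns of $J_{vu}$ have norm $O(\sqrt{L\Pi_{vu}})$, and that $\|J_{vu}\|\lesssim\Lambda L\sqrt{\Pi_{vu}}$.

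\emph{Step 2: pre-activations at initialization.} Given the smaller depths, $\|\phi_v\|^2$ is $\|[\phi]_v\|^2$ times an average of $r$ independent copies of $\sigma(g)^2$. By Bernstein's inequality, all these averages lie within $1/(2D)$ of $1$, except with probability $2Ne^{-cr/D^2}$. Then all $\|\phi_v\|^2$ and $\|[\phi]_v\|^2$ lie in $[1/2,2]$.

When $\|[\phi]_v\|^2\ge1/2$, a Chernoff bound shows that at most $s/2$ coordinates have $\sqrt r|z_{v,i}|\le s/(20r)$, except with probability $e^{-s/2}$. So we may assume that
\begin{equation}\label{eq:anti}
\text{any $s$ coordinates of any $z_v(\W_0)$ have norm at least } c'(\Lambda^2L)^{-3/2}.
\end{equation}
Since $D\le\Lambda$ and $r\gtrsim\Lambda^2L^2$, the failure probabilities add up to at most $\exp(-cr/(\Lambda^2L))$.

\emph{Step 3: a linear system.} Let $\Sigma'_u$ be diagonal with entries in $[0,\sqrt2]$, differing from $\Sigma_u$ in at most $s$ places. Suppose that
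\begin{equation}\label{eq:sys}
y_v=e_v+\sum_{u\in\In(v)}W_0^{vu}\Sigma'_uy_u
\end{equation}
on a set of hidden nodes closed under taking hidden in-neighbors. Put $\mathcal E=\max_v\sum_u\sqrt{\Pi_{vu}}\|e_u\|$, and let $\|y\|_{(s)}$ be the largest norm of $s$ coordinates of $y$. We claim that
\begin{equation}\label{eq:sysbound}
\|y_v\|_{(s)}\lesssim\sqrt L\,\mathcal E,\qquad\|y_v\|\lesssim\Lambda L\,\mathcal E .
\end{equation}
The vector $\xi_u=(\Sigma'_u-\Sigma_u)y_u$ is $s$-sparse and has norm at most $\sqrt2\|y_u\|_{(s)}$. Unrolling \eqref{eq:sys} gives
\[
y_v=e_v+\sum_{u\neq v}J_{vu}(\Sigma_ue_u+\xi_u).
\]
By Step 1, $\|y_v\|_{(s)}\le C\sqrt L\,\mathcal E+\frac{\sqrt2}4\max_u\|y_u\|_{(s)}$, which proves the first bound. Step 1 also gives $\|y_v\|\lesssim\Lambda L\mathcal E+\Lambda\sqrt L\max_u\|\xi_u\|$, which proves the second.

\emph{Step 4: perturbed weights.} Let $\W=\W_0+\mathbf U$ with $\|\mathbf U\|\le2B$, and let $\mathbf U^v$ be the part of $\mathbf U$ at $v$. We show, in topological order, that $\|\phi_v(\W)\|\le2$ and that $\sigma'(z_v)$ changes in fewer than $s$ coordinates.

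Assume this at all ancestors of $v$. At $v$ and its ancestors, the differences $y_w=z_w(\W)-z_w(\W_0)$ satisfy \eqref{eq:sys}. Here $\Sigma'$ consists of difference quotients of $\sigma$, and $e_w$ is $\mathbf U^w$ applied to the perturbed inputs of $w$, divided by $\sqrt r$. Thus $\|e_w\|\lesssim\sqrt\Delta\|\mathbf U^w\|$, and Cauchy--Schwarz gives $\mathcal E\lesssim\sqrt{D\Delta}\,B$. By \eqref{eq:sysbound} and the choice of $B$, we get $\|y_v\|\le0.1$, and $\|y_v\|_{(s)}$ is below the bound in \eqref{eq:anti}. A coordinate where $\sigma'$ changes has $|y_{v,i}|\ge|z_{v,i}(\W_0)|$. Both assertions follow at $v$.

Next let $y_v$ be the back-propagation derivative of $z_v$ at $\W$ in a unit direction $\mathbf V$. It satisfies \eqref{eq:sys} with $\Sigma'_u={\rm diag}\,\sigma'(z_u(\W))$ and
\[
\|e_v\|\lesssim\sqrt\Delta\left(\|\mathbf V^v\|+\|\mathbf U^v\|Y\right),\qquad Y=\max_u\|y_u\|.
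\]
So $Y\lesssim\Lambda L\sqrt{D\Delta}\,(1+BY)$. By the choice of $B$ the last term can be absorbed, and $\sqrt2Y\le\Gamma$. Thus $\x$ is $2B$-good.

\emph{Step 5: all inputs.} The weights leaving the input nodes have expected squared norm at most $Nrd$. So their norm is at most $e^{2L}$, except with probability $e^{-L}$. Take a product of $Be^{-2L}$-nets of the $n$ spheres. It has $e^{O(ndL)}$ points, and all of them are $2B$-good except with probability $e^{-L}$.

Any input has the form $(O_1\x^1,\dots,O_n\x^n)$, with $\x$ in the net, $O_i$ orthogonal and $\|O_i-I\|\le Be^{-2L}$. Absorbing the $O_i$ into the input weights is a linear isometry of weight space that moves $\W_0$ by at most $B$. So this input is $B$-good.
\end{proof}

\subsection{Optimization given good initialization}\label{sec:opt}
Write $\cl(A,\W)$ for the population loss of the network.

\begin{lemma}\label{lem:opt}
Suppose that every input is $B$-good, and that some $A^*$ has $\|A^*\|_F\le6M$ and $\cl(A^*,\W_0)\le\opt_M+\epsilon/4$. Let $\eta'\le\epsilon/8$, $T\eta'\epsilon\ge75M^2$ and $r\ge(T\eta')^2\Gamma/B$. Then $\E\,\cl(A_t,\W_t)\le\opt_M+\epsilon$ for some $t<T$.
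\end{lemma}
\begin{proof}
While $\|\W_t-\W_0\|\le B$, the updates satisfy
\[
A_{t+1}=A_t-\eta'V_t,\qquad\|V_t\|_F\le2,\qquad\|\W_{t+1}-\W_t\|\le\frac{\eta'\Gamma}r\|A_t\|_F ,
\]
where $V_t$ is the stochastic subgradient with respect to $A$. So $\|A_t\|_F\le2\eta't$, and by induction $\|\W_t-\W_0\|\le\Gamma(T\eta')^2/r\le B$ for all $t\le T$.

Suppose that the conclusion fails. We show by induction that
\[
\rho_t:=\E\|A_t-A^*\|_F^2\le36M^2-t\eta'\epsilon/2 .
\]
This is impossible for $t=T$. Assume the bound up to time $t<T$. Then $\E\|A_s\|_F\le12M$ for $s\le t$, and so
\[
\E\,\cl(A^*,\W_t)-\cl(A^*,\W_0)\le6M\Gamma\,\E\|\W_t-\W_0\|\le\frac{72M^2\Gamma^2T\eta'}r\le\frac{\epsilon\,\Gamma^2(T\eta')^2}r\le\epsilon\,\Gamma B\le\frac\epsilon4 .
\]
The loss is convex in $A$ and the batch is fresh. Therefore
\[
\rho_{t+1}\le\rho_t-2\eta'\,\E[\cl(A_t,\W_t)-\cl(A^*,\W_t)]+4\eta'^2\le\rho_t-\eta'\epsilon+\eta'\epsilon/2 .\qedhere
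\]
\end{proof}

\subsection{Initial conditions}\label{sec:init}
Let $\mu$ be the marginal of $\cd$ on $\cx$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. A kernel also denotes its integral operator on $L^2(\mu)$. Put $\lambda=C_0D^3L^3/r$, with $C_0$ a large constant.

\begin{lemma}\label{lem:approx}
Let $\|h\|_\kappa\le M$. With probability at least $1-2e^{-L}$ over the initialization, some $A^*$ satisfies $\|A^*\|_F\le6M$ and $\|h-A^*\phi_o\|_\mu\le6M\sqrt\lambda$.
\end{lemma}
If $\lambda\ge1$, then $A^*=0$ works. We assume $\lambda<1$ from now on.

\subsubsection{An infinite layer}
For a vector $Z$ in a Hilbert space, define
\[
F(Z)=\frac Z{\sqrt2}\oplus\bigoplus_{j\text{ even}}\sqrt{b_j}\,\bar Z^{\otimes j},\qquad\text{so that}\quad\ip{F(Z),F(Z')}=\frac{\ip{Z,Z'}}2+q(\ip{\bar Z,\bar Z'}).
\]
On unit vectors this is the usual feature map of $\hat\sigma$. Off the sphere we normalize only the even part. This choice keeps the first order effect of norm fluctuations inside the kernel space of $\hat\sigma$, which has no odd terms beyond the linear one.

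\begin{lemma}\label{lem:F}
Let $z,z'$ be unit vectors, $\rho=\ip{z,z'}$, and $\|Z-z\|,\|Z'-z'\|\le\xi$. Then
\begin{enumerate}
\item $\|F(Z)-F(z)\|\le\min\left\{\xi+|\|Z\|-1|,\ \xi(1+\xi)\right\}$;
\item $q(\ip{\bar Z,\bar Z'})=q(\rho)+q'(\rho)\left(\ip{Z,Z'}-\frac\rho2(\|Z\|^2+\|Z'\|^2)\right)+O(\xi^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $a=\|Z\|$ and $a'=\|Z'\|$. Since $q'\le1/2$,
\[
\|F(Z)-F(z)\|^2\le\tfrac12\xi^2+\tfrac12\|\bar Z-z\|^2 .
\]
We have $\|\bar Z-z\|\le\xi+|a-1|\le2\xi$. The identity $\|Z-z\|^2=(a-1)^2+a\|\bar Z-z\|^2$ then gives $\|\bar Z-z\|^2\le\xi^2+4\xi^3$. This proves item 1.

Let $\rho'=\ip{\bar Z,\bar Z'}$. The angles $\arccos\rho$ and $\arccos\rho'$ differ by $O(\xi)$. The function $t\mapsto q(\cos t)-q'(\rho)\cos t$ has a bounded second derivative on $[0,\pi]$, and its derivative vanishes at $\arccos\rho$. Hence $q(\rho')=q(\rho)+q'(\rho)(\rho'-\rho)+O(\xi^2)$. Finally, since $|\rho'-\rho|\lesssim\min(1,\xi)$,
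\[
\ip{Z,Z'}-\tfrac\rho2(a^2+a'^2)=aa'(\rho'-\rho)-\tfrac\rho2(a-a')^2=\rho'-\rho+O(\xi^2).\qedhere
\]
\end{proof}

Let $P$ be a kernel with unit diagonal. Fix $\x$ and write $\rho=P(\x,\cdot)$. For a function $t$ on $\cx$, define
\begin{equation}\label{eq:AB}
\mathcal At=\frac t2+q'(\rho)\,(t-t(\x)\rho),\qquad\mathcal Bt=\rho\,q'(\rho)\,(t-t(\x)).
\end{equation}

\begin{lemma}\label{lem:AB}
$\|\mathcal At\|_{\hat\sigma(P)}\le\|t\|_P$ and $\|\mathcal Bt\|_{\hat\sigma(P)}\lesssim\|t\|_{P^2}$.
\end{lemma}
\begin{proof}
Let $z$ be a feature map of $P$, and write $z=\rho\,z(\x)+z_\perp$. Sums below are over even $j$. A function $\ip{S_1,z}+\sum_j\ip{S_j,z^{\otimes j}}$ has squared $\hat\sigma(P)$-norm at most $2\|S_1\|^2+\sum_j\|S_j\|^2/b_j$. If $S$ is an $i$-tensor on $z(\x)^\perp$, then
\begin{equation}\label{eq:sym}
\rho^{j-i}\ip{S,z_\perp^{\otimes i}}=\ip{S',z^{\otimes j}}\quad\text{with}\quad\|S'\|^2=\|S\|^2\Big/\binom ji .
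\end{equation}
To see this, average over the $\binom ji$ placements of $S$ among copies of $z(\x)$, which are mutually orthogonal.

If $t=\ip{a,z}$, then $\mathcal At=\ip{a,z}/2+\sum_jjb_j\rho^{j-1}\ip{a,z_\perp}$. By \eqref{eq:sym}, its squared norm is at most $\|a\|^2(\frac12+\sum_jjb_j)=\|a\|^2$.

If $\|t\|_{P^2}\le1$, then
\[
t-t(\x)=S_0(\rho^2-1)+2\rho\ip{S_1,z_\perp}+\ip{S_2,z_\perp^{\otimes2}},\qquad |S_0|,\|S_1\|,\|S_2\|\le1 .
\]
Multiply by $\rho q'(\rho)=\sum_jjb_j\rho^j$. By \eqref{eq:b}, $b_{j+2}\ge b_j/12$. So by \eqref{eq:sym} the last two terms give squared norms of order $\sum_j\frac{(jb_j)^2}{(j+2)b_{j+2}}\lesssim\sum_jjb_j$. The first term gives $S_0\sum_j(jb_j-(j+2)b_{j+2})\rho^{j+2}$. By \eqref{eq:b} the coefficient equals $b_j\frac{3j-1}{j+1}$, so the squared norm is $O(\sum_jb_j)$.
\end{proof}

\subsubsection{Sampling one depth}
For $0\le l\le D$ define unit vectors $\Psi^l_v(\x)$ as follows. At inputs, $\Psi^l_v=\phi_v$. At a hidden node of depth at most $l$, $\Psi^l_v$ is the normalization of $\sigma(G_v[\Psi^l]_v)$. At deeper nodes, $\Psi^l_v=F([\Psi^l]_v)$. Thus $\Psi^0_o$ is a feature map of $\kappa$, and $\Psi^D$ is the finite network with every node normalized.

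Fix a scalar function $h$. As in \cite{Bach}, we judge a feature map $\Psi$ by its ridge value
\[
\Phi(\Psi)=\min_a\ \|a\|^2+\lambda^{-1}\|h-\ip{a,\Psi}\|_\mu^2 .
\]
Using the same $a$ for two maps into the same space gives
\begin{equation}\label{eq:pointwise}
\Phi(\Psi')\le\left(1+\|\Psi-\Psi'\|_\mu/\sqrt\lambda\right)^2\Phi(\Psi).
\end{equation}
If $\Psi$ has kernel $K$ and $\chi=(K+\lambda)^{-1}h$, then $\Phi(\Psi)=\ip{\chi,K\chi}+\lambda\|\chi\|_\mu^2$. If $\Theta$ has kernel $K+E$, the choice $a=\int\chi\,\Theta\,d\mu$ gives
\begin{equation}\label{eq:ridge}
\Phi(\Theta)\le\Phi(\Psi)-\ip{\chi,E\chi}+\lambda^{-1}\|E\chi\|_\mu^2 .
\end{equation}

\begin{lemma}\label{lem:step}
Conditionally on the weights at depths less than $l$, we have $\|\Phi(\Psi^l_o)\|_{L^L}\le(1+1/D)\,\Phi(\Psi_o^{l-1})$.
\end{lemma}
\begin{proof}
Call a node low, fresh or high if its depth is less than, equal to or greater than $l$. Let $K_v$ be the kernel of $\Psi^{l-1}_v$, and $P_v=\beta+p_v\sum_{u\in\In(v)}K_u$. At fresh and high nodes, $K_v=\hat\sigma(P_v)$. Define
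\[
\Theta_v=\Psi_v^{l-1}\ \ \text{(low)},\qquad\Theta_v=\sigma(G_v[\Psi^{l-1}]_v)/\sqrt r\ \ \text{(fresh)},\qquad\Theta_v=F([\Theta]_v)\ \ \text{(high)}.
\]
Let $K_v+E_v$ be the kernel of $\Theta_v$, and $Q_v(\x)=E_v(\x,\x)$. At a high node $w$ put $H_w=p_w\sum_{u\in\In(w)}Q_u$. Then $\|[\Theta]_w\|^2=1+H_w$ and $Q_w=H_w/2$.

We define the linearization $X_v$ of $E_v$ by $X_v=E_v$ at low and fresh nodes, and
\begin{equation}\label{eq:X}
X_w(\x,\cdot)=\mathcal A\Big(p_w\sum_{u\in\In(w)}X_u(\x,\cdot)\Big)-\frac12\mathcal BH_w
\end{equation}
at high nodes, where $\mathcal A,\mathcal B$ are as in \eqref{eq:AB} with $P=P_w$. By induction, $X_w(\x,\x)=Q_w(\x)$.

\emph{Step 1: the remainder.} We claim that for all $\x,\x'$,
\begin{equation}\label{eq:rem}
\big\|\,\|\Theta_o(\x)-\Psi^l_o(\x)\|\,\big\|_{L^{4L}}\lesssim\sqrt{L/r},\qquad\|(E_o-X_o)(\x,\x')\|_{L^{4L}}\lesssim DL/r .
\end{equation}
Put $\psi_v=\Psi^l_v(\x)$ at all nodes, and define $\psi'_v$ as follows. At low nodes, $\psi_v'=\Psi^l_v(\x')$. At a fresh node, $\psi'_v$ is a unit vector nearest to $\Psi^l_v(\x')$ subject to $\ip{\psi_v,\psi'_v}=K_v(\x,\x')$. At high nodes, $\psi_v'=F([\psi']_v)$. Then $\ip{\psi_v,\psi'_v}=K_v(\x,\x')$ at every node.

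Let $\zeta$ be the maximum of $\|\Theta_v(\x)-\psi_v\|$ and $\|\Theta_v(\x')-\psi'_v\|$ over fresh $v$. At such a node $K_v\ge0$, so the prescribed angle is at most $\pi/2$, and an error in this angle is at most a constant times the error in its chord. Hence both distances are bounded by a constant times the sum of the deviations of
\[
\|\Theta_v(\x)\|,\qquad\|\Theta_v(\x')\|,\qquad\|\Theta_v(\x)-\Theta_v(\x')\|
\]
from their $L^2$ norms $1$, $1$ and $\sqrt{2-2K_v(\x,\x')}$. These three quantities are $O(r^{-1/2})$-Lipschitz in $G_v$. Fact \ref{fact}(1,2) gives $\|\zeta\|_{L^{24L}}\lesssim\sqrt{L/r}$.

At a high node, $\|[\Theta]_w\|^2$ is a convex combination of $1$ and the fresh $\|\Theta_v\|^2$, so $|\|[\Theta]_w\|-1|\le\zeta$. By the first bound in Lemma \ref{lem:F}(1), the two distances are at most $D\zeta$ at every node. If $\zeta\le1/(4D)$, the second bound shows that they are at most $\zeta(1+2\zeta)^D\le2\zeta$. In all cases they are at most $\xi=2\zeta+16D^3\zeta^3$. Since $r\ge D^3L$, we have $\|\xi\|_{L^{8L}}\lesssim\sqrt{L/r}$. This proves the first part of \eqref{eq:rem}.

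At a high node let $\rho=P_w(\x,\x')$. Lemma \ref{lem:F}(2) gives
\[
E_w(\x,\x')=\Big(\frac12+q'(\rho)\Big)p_w\sum_{u\in\In(w)}E_u(\x,\x')-\frac{\rho q'(\rho)}2\big(H_w(\x)+H_w(\x')\big)+O(\xi^2).
\]
By \eqref{eq:X}, $X$ satisfies the same recursion without the error term. Since $0\le\frac12+q'\le1$, we get $|E_o-X_o|\lesssim D\xi^2$. This proves the second part.

\emph{Step 2: the variance of the linear part.} Fix $\x$. Then \eqref{eq:X} expresses $X_o(\x,\cdot)$ as a deterministic linear function of the \emph{sources} $E_v(\x,\cdot)$ and $Q_v$, with $v$ fresh. These have the form
\[
E_v(\x,\x')=\frac1r\sum_{i=1}^r\big(s_i(\x)s_i(\x')-\E\,s_i(\x)s_i(\x')\big),\qquad Q_v(\x')=\frac1r\sum_{i=1}^r\big(s_i(\x')^2-1\big).
\]
Here $s_i=\sigma(g_i)$, and the $g_i$ are Gaussian processes with covariance $P_v$, independent over $v$ and $i$. The linear map obeys a crude bound:
\begin{equation}\label{eq:crude}
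\text{if all source values have $L^p$ norm at most $a$, all output values have $L^p$ norm at most $Da$.}
\end{equation}
Indeed, $(\mathcal At)(\x)=t(\x)/2$ and $(\mathcal Bt)(\x)=0$. So the values at $\x$, like those of $H_w$, stay bounded by $a$, and each use of \eqref{eq:X} adds at most $a$ elsewhere.

In $E_v(\x,\cdot)$, replace the factor $s_i(\x)$ by $\min(s_i(\x),C\sqrt L)$, also inside the expectation. Call the resulting outputs $\tilde X_w$. The sources change by at most $1/r$ in $L^2$, so by \eqref{eq:crude} the output changes by at most $D/r$.

Say that a random function $Y$ is \emph{$a$-dominated} by a kernel $K$ if $\E(\int Yd\nu)^2\le a^2\iint K\,d\nu\,d\nu$ for every finite signed measure $\nu$. We need four properties.
\begin{enumerate}
\item[(a)] At a fresh node, $\tilde X_v$ is $C\sqrt{L/r}$-dominated by $K_v$. This holds because the truncated factor is bounded and $\E\,s_i(\x')s_i(\x'')=K_v(\x',\x'')$.
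\item[(b)] If each $Y_u$ is $a$-dominated by $K_u$, then $p_w\sum_{u\in\In(w)}Y_u$ is $a$-dominated by $P_w$, by Cauchy--Schwarz.
\item[(c)] $H_w$ is $\sqrt{8/r}$-dominated by $P_w^2$. To see this, note that $\sigma(g)^2=g^2+g|g|$, and that $\E\,g|g|g'|g'|$ has derivative $4\E|gg'|=8q(\rho)$ in the correlation $\rho$. So the covariance of $\sigma(g)^2$ and $\sigma(g')^2$ is $2\rho^2+8\int_0^\rho q$, which is coefficientwise at most $8\hat\sigma(\rho)^2$. Thus a fresh $Q_v$ is $\sqrt{8/r}$-dominated by $K_v^2$. Next, $H_w=\sum_{v\text{ fresh}}a_vQ_v$ with $a_v\ge0$ and $\sum a_vK_v\preceq P_w$. This follows by induction from $Q_u=H_u/2$ and $P_u/2\preceq K_u$ at high nodes $u$. The fresh $Q_v$ are independent and centered, and $\sum a_v^2K_v^2\preceq(\sum a_vK_v)^2\preceq P_w^2$.
\item[(d)] If $Y$ is $a$-dominated by $P_w$, then $\mathcal AY$ is $a$-dominated by $K_w$. If $Y$ is $a$-dominated by $P_w^2$, then $\mathcal BY$ is $Ca$-dominated by $K_w$. This is the dual form of Lemma \ref{lem:AB}, since the adjoints of $\mathcal A,\mathcal B$ map finite measures to finite measures, and $\iint K\,d\nu\,d\nu=\sup_{\|t\|_K\le1}(\int t\,d\nu)^2$.
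\end{enumerate}
By induction, $\tilde X_o$ is $C(\sqrt L+D)/\sqrt r$-dominated by $K_o$.

\emph{Step 3: the ridge value.} Let $\Phi=\Phi(\Psi_o^{l-1})$, $\chi=(K_o+\lambda)^{-1}h$ and $\omega=D^2L^2/r\le\lambda$. Then $\ip{\chi,K_o\chi}\le\Phi$ and $\|\chi\|^2_\mu\le\Phi/\lambda$. The variable $(X_o\chi)(\x)$ is a sum of at most $Nr$ independent centered terms, one per fresh neuron. By \eqref{eq:crude}, each has $L^{4L}$ norm $O(DL\|\chi\|_\mu/r)$. Step 2 and Fact \ref{fact}(1,3) give
\[
\|(X_o\chi)(\x)\|_{L^{4L}}\lesssim\frac{\sqrt L(\sqrt L+D)}{\sqrt r}\sqrt\Phi+\frac{DL^2}r\|\chi\|_\mu\lesssim\sqrt{\omega\Phi}.
\]
By Minkowski's inequality, $\|X_o\chi\|_\mu$ obeys the same bound. By \eqref{eq:rem}, $\|(E_o-X_o)\chi\|_\mu$ has $L^{4L}$ norm $O(\omega\sqrt{\Phi/\lambda})$.

So \eqref{eq:ridge} bounds $\Phi(\Theta_o)$ by $\Phi-\ip{\chi,X_o\chi}$ plus a term of $L^{2L}$ norm $O(\Phi\omega/\lambda)$. The variable $\ip{\chi,X_o\chi}$ is centered and has $L^{2L}$ norm $O(\Phi\sqrt{\omega/\lambda})$. By Fact \ref{fact}(4),
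\[
\|\Phi(\Theta_o)\|_{L^{2L}}\le\Big(1+\frac{CL\omega}\lambda\Big)\Phi=\Big(1+\frac C{C_0D}\Big)\Phi .
\]
By \eqref{eq:pointwise}, \eqref{eq:rem} and H\"older's inequality, passing from $\Theta_o$ to $\Psi^l_o$ costs a further factor $(1+C\sqrt{L/(\lambda r)})^2$. For large $C_0$ the product of the two factors is at most $1+1/D$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
Let $\Phi$ now denote the sum of the ridge values of the $k$ coordinates of $h$. Then $\Phi(\Psi^0_o)\le M^2$. Lemma \ref{lem:step} and the triangle inequality give $\|\Phi(\Psi^D_o)\|_{L^L}\le eM^2$. So $\Phi(\Psi^D_o)\le e^2M^2$, except with probability $e^{-L}$.

It remains to remove the normalization. Any centered Gaussian pair satisfies $\E(\sigma(g)-\sigma(g'))^2\le\E(g-g')^2$, by symmetry under negation. Fix $\x$, and let $\xi_v$ be the $L^{2L}$ norm of $\|\phi_v-\Psi^D_v\|$. Comparing both vectors with $\sigma(G_v[\Psi^D]_v)/\sqrt r$ and using Fact \ref{fact}(2,5), we get
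\[
\xi_v\le e^{CL/r}\max_{u\in\In(v)}\xi_u+C\sqrt{L/r}.
\]
Hence $\xi_o\lesssim D\sqrt{L/r}$, and $\|\phi_o-\Psi_o^D\|_\mu\le\sqrt\lambda$ except with probability $e^{-L}$. By \eqref{eq:pointwise}, $\Phi(\phi_o)\le4e^2M^2\le36M^2$. Take $A^*$ to be the minimizer.
\end{proof}

\subsection{The lower bound}\label{sec:lower}
We prove Theorem \ref{thm:lower}. Auxiliary notation in this section is local. We write $L=\log r$, and $o(\cdot)$ refers to $r\to\infty$. Take $d=\lceil CL\rceil$ with $C$ large. All examples share the same second input, so we identify an input with its first part $x\in\mathbb S^{d-1}$. On such inputs $\kappa=\hat\sigma(P)$, where $P(x,x')=(1+\ip{x,x'})/2$.

\subsubsection{Narrow networks}
Suppose that $r\le M^2/(\epsilon^2L^3)$. Choose $2r$ unit vectors $x_i$ with pairwise inner products at most $1/2$. For a suitable even $j\asymp L$, the Gram matrix of $P^j$ on them is at least $I/2$. By \eqref{eq:b}, $b_j\asymp j^{-5/2}$. So the Gram matrix of $\kappa$ is at least $\varrho I$, with $\varrho\gtrsim L^{-5/2}$.

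Let $k=2r$ and $a=M\sqrt{\varrho/(2r)}$. Let $\cd$ be uniform on the pairs $(x_i,ae_i)$, and $\ell(\hat y,y)=\|\hat y-y\|$. The minimum norm interpolant has norm at most $M$, so $\opt_M=0$. For any weights, the outputs of the network lie in a subspace of dimension at most $r$. If $\Pi$ projects onto its orthogonal complement, the loss is at least $\frac a{2r}\sum_i\|\Pi e_i\|^2\ge a/2>\epsilon$.

\subsubsection{The construction for wider networks}
From now on $r>M^2/(\epsilon^2L^3)$. This forces $M\ge1$, so $\sqrt r\,\epsilon\le\sqrt2M^2/L^5$. Let $\vartheta=C_1(\epsilon/M)^{2/3}$ with $C_1\geq1$ a large constant, and $\theta=L\vartheta$. Since $\epsilon\le1$,
\begin{equation}\label{eq:scales}
r^{-1/3}\le\theta\lesssim Lr^{-1/6},\qquad\sqrt r\,\theta^3\lesssim\epsilon/L^2 .
\end{equation}
Let $e_0,\dots,e_{d-1}$ be the standard basis. We define two signed measures near $e_0$. Each has total variation at most $1/8$ and annihilates all affine functions.

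The measure $\nu$ has mass $\nu_0>0$ at $e_0$. For $R=1,2,3$, it spreads mass $\nu_R$ evenly over the points $\sqrt{1-R^2\theta^2}\,e_0\pm R\theta e_j$, $j\ge1$. We require
\[
\sum_{R=0}^3\nu_R=0,\qquad\sum_{R=0}^3\nu_R\frac{1-\sqrt{1-R^2\theta^2}}{\theta^2}=0,\qquad\sum_{R=0}^3\nu_RR=\nu_0 .
\]
As $\theta\to0$, this tends to an invertible Vandermonde system in $\nu_1,\nu_2,\nu_3$. So $|\nu_R|\lesssim\nu_0$, and we take $\nu_0$ to be a small constant.

The measure $\omega$ lives on the circle $\cos(\varphi)e_0+\sin(\varphi)e_1$. It has masses $\pm\frac1{64}$ at $\varphi=\pm3\vartheta$, and $\mp\frac{\sin3\vartheta}{64\sin\vartheta}$ at $\varphi=\pm\vartheta$.

Let $s_0$ be a small constant, $\tau=L^2\epsilon$ and $\gamma^2=\tau/(s_0\sqrt r)$. Take $k=3$, and for $f=(f_0,f_1,f_2)$ let
\begin{align*}
\cl_\cd(f)={}&\tfrac14\,[2\tau-\gamma f_0(e_0)]_++\sum_x|\nu(x)|\,\big[\tau-\gamma f_0(x)-\sgn(\nu(x))f_1(x)\big]_+\\
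&+\sum_x|\omega(x)|\,\big[r+M-\sgn(\omega(x))f_2(x)\big]_+ .
\end{align*}
This is the population loss of a convex $1$-Lipschitz loss: double the weights, halve the hinges, let the label name the hinge, and give the remaining probability to a label with zero loss.

The three outputs have different roles. The output $f_2$ can lower the loss only through neurons whose kink separates the four points of $\omega$. The $\nu$-terms act on $f_1$ and push all kinks away from $e_0$. The output $f_0$ is a clock, which turns the $\nu$-terms off once they have done so.

\paragraph{The benchmark.} Put $\cl_0=(r+M)\sum_x|\omega(x)|$. We have $\iint\kappa\,d\omega\,d\omega=\E\big(\int\sigma(\ip{w,x}+b)\,d\omega\big)^2$, where $b$ and the entries of $w$ are independent $N(0,1/2)$. With probability at least $c\vartheta$, we have $w_1\in[1,2]$, $|w_0|\le1$ and $-(w_0+b)/(w_1\vartheta)\in[1.9,2.1]$. In that event only the point $\varphi=3\vartheta$ is active, with pre-activation at least $\vartheta/2$. So $\iint\kappa\,d\omega\,d\omega\gtrsim\vartheta^3$. For large $C_1$, some $h_2$ of norm $M/2$ therefore has $\int h_2\,d\omega\ge2\epsilon$.

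Take $h_1=0$ and $h_0=(4\tau/\gamma)\kappa(e_0,\cdot)$. The norm of $h_0$ is $4(s_0\tau\sqrt r)^{1/2}\le M/2$. Since $\kappa\ge1/2$ on the data, the first two terms of the loss vanish. Hence
\begin{equation}\label{eq:bench}
\opt_M\le\cl_0-2\epsilon,\qquad\text{while}\qquad\cl_\cd(f)\ge\cl_0-\int f_2\,d\omega\quad\text{for every }f.
\end{equation}
It suffices to show that $\int f_2^t\,d\omega=o(\epsilon)$ at all times.

\paragraph{The initialization.} Let $g_i(x)$ be the pre-activation of the $i$th neuron of $o$. Write $g_i(x)=y_i+\ip{w_i,x-e_0}$, where $w_i$ holds its weights on the first input and $y_i=g_i(e_0)$. Let $c_1$ be a small constant, and $\theta_1=C\theta\sqrt L$. We choose $c_1$ first, and then $s_0$ and the constant in $d$. By Gaussian and Chernoff bounds, the following hold at initialization with probability $1-o(1)$.
\begin{itemize}
\item $\|\phi_v\|$ and $\|\phi_o(e_0)\|$ are $1+O(L^{-3})$, $\|W^{ov}\|\lesssim1$, and $\sum_iy_i^2\lesssim r$.
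\item All $|y_i|$ and $|w_{ij}|$ are $O(\sqrt L)$, and $O(r\theta_1)$ neurons have $|y_i|\le2\theta_1$.
\item For every $i$, the average $\bar w_i$ of $|w_{ij}|$ over $j\ge1$ lies in $[1/4,1]$, and at most a $10c_1$ fraction of these $j$ have $|w_{ij}|\le3c_1$.
\end{itemize}
Fix such an initialization. Put $Z_i=\int\sigma(g_i)\,d\nu$ and $Z_i'=\int\sigma'(g_i)\,d\nu$. As long as $w_i$ has moved by $O(r^{-1/2})$, we have
\begin{gather}
|g_i(x)-y_i|\le\theta_1\ \text{ on the data},\qquad|g_i(x)-y_i|\lesssim\theta/\sqrt L\ \text{ on }{\rm supp}\,\omega,\qquad|Z_i|\lesssim\theta,\label{eq:spread}\\
|y_i|\le c_1\theta\quad\Longrightarrow\quad Z_i\ge c\theta\quad\text{and}\quad\sgn(y_i)Z_i'\ge c .\label{eq:notch}
\end{gather}
Here $\sgn=\sqrt2\sigma'-1\in\{\pm1\}$. To check the claims on $Z_i$ and $Z_i'$, note that at the points of $\nu$ we have $g_i=y_i\pm R\theta w_{ij}+O(\theta^2\sqrt L)$. Since $\nu$ has total mass zero, this gives $|Z_i|\lesssim\theta$. Since $\nu$ annihilates affine functions, for $|y_i|\le c_1\theta$ we have
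\[
\sqrt2Z_i=\int|g_i|\,d\nu=\nu_0\theta\,(\bar w_i+O(c_1)),\qquad\sqrt2Z_i'=\int\sgn(g_i)\,d\nu=\nu_0\,(\sgn(y_i)+O(c_1)).
\]
The last equality holds because the two signs of a pair cancel whenever initially $|w_{ij}|>3c_1$.

\subsubsection{The trajectory}
Let $m=\infty$ and $\bar\eta=\eta'/\sqrt r\le r^{-1/2}$. The argument allows any subgradients of the hinges, and either value $0$ or $\sqrt2$ at each occurrence of $\sigma'(0)$.

Let $u_t(x)\in\R^3$ be minus the subgradient of $\cl_\cd$ with respect to $f(x)$ at time $t$. Let $a_i=(a_{i0},a_{i1},a_{i2})$ be the $i$th column of $A$. Then
\[
a_i^{t+1}=a_i^t+\bar\eta\sum_xu_t(x)\,\sigma(g_i(x)).
\]
The \emph{active weight} of a hinge is its weight times its slope, which lies in $[0,1]$. Let $\mu'_t$ be the total active weight of the $\nu$-hinges, and let $\mu_t$ be $\mu'_t$ plus that of the first hinge. Put $\mathcal T_t=\bar\eta\sum_{s<t}\mu_s$ and $\zeta=L^{-3/2}$. Let $t_1$ and $t_2$ be the first times at which $\mathcal T_t$ reaches $s_0(1-\zeta)$ and $s_0(1+\zeta)$.

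We prove by induction on $t$ that, for a constant $c_2>0$:
\begin{enumerate}
\item[(a)] $\|\phi_o^t(x)-\phi_o^0(e_0)\|\le L^{-2}$ and $\max_i|g_i(x)|\le L$ on the data;
\item[(b)] the $\omega$-hinges are positive, and for $t<t_1$ so are the $\nu$-hinges;
\item[(c)] for $t\ge t_1$, $\min_i|y_i|\ge c_2\theta$.
\end{enumerate}
Steps 1--5 assume these statements at all earlier times, and recover them at the current time.

By (b), (c) and \eqref{eq:spread}, from time $t_1$ on every $\sigma(g_i)$ is affine and every $\sigma'(g_i)$ is constant on ${\rm supp}\,\omega$. Then $\int f_2\,d\omega=0$, and the $\omega$-terms contribute exactly zero to the gradient of every parameter. We omit them from $u_t$ for $t\ge t_1$.

\emph{Step 1: the clock.} The zeroth row of $A$ is a nonnegative combination of past feature vectors, with total coefficient $\gamma\sqrt r\,\mathcal T_t$. So whenever (a) has held up to time $t$,
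\begin{equation}\label{eq:clock}
\gamma f_0^t(x)=\tau\,\frac{\mathcal T_t}{s_0}\,\big(1+O(L^{-2})\big)\quad\text{on the data}.
\end{equation}
The first hinge is therefore positive while $\mathcal T_t\le1.5s_0$, and inactive once $\mathcal T_t\ge3s_0$. Before $t_1$ we have $\frac14\le\mu_t\le\frac38$, so $2s_0\le\bar\eta t_1\le5s_0$.

\emph{Step 2: negligible motions.} Consider times with $\mathcal T_t\le1$; Step 4 shows that this covers all times. Then $\bar\eta\sum_t\sum_x\|u_t(x)\|\lesssim1$, and $\|A\|_F\lesssim\sqrt r$. Let $p_t(x)\in\R^r$ have entries $\ip{a_i,u_t(x)}\sigma'(g_i(x))/\sqrt r$. This is minus the gradient with respect to $(g_i(x))_i$, and
\[
\frac{\eta'}r\sum_t\sum_x\|p_t(x)\|\lesssim r^{-1/2}.
\]
So the $w_i$ and $b^o$ travel a total distance $O(r^{-1/2})$. The matrix $W^{ov}$ travels $O(r^{-1/2}\max_t\|R_v\|)$, and $R_v$ travels $O(r^{-1/2}\max_t\|W^{ov}\|)$. By induction, $\|W^{ov}\|\lesssim1$ throughout, and $R_v$ travels $O(r^{-1/2})$. In particular $\|\phi_v\|=1+o(1)$, and \eqref{eq:spread} and \eqref{eq:notch} apply.

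Up to a total error $O(r^{-1/2})$, $y_i$ thus changes only through the update of $W^{ov}$. That update adds $\bar\eta\|\phi_v\|^2\sum_x\ip{a_i,u_t(x)}\sigma'(g_i(x))$. We have $|a_{i0}|\lesssim\gamma L$, so output $0$ contributes $O(\gamma^2L)=O(L^3/\sqrt r)$ in total. By \eqref{eq:spread}, $|a_{i2}|\lesssim\theta/\sqrt L$, so output $2$ contributes $O(\theta/\sqrt L)$. Using \eqref{eq:scales}, we obtain
\begin{equation}\label{eq:y}
y_i^{t+1}=y_i^t+\bar\eta\,\|\phi_v\|^2a_{i1}^t\sum_xu_{t,1}(x)\,\sigma'(g_i(x))+{\rm err}_i^t,\qquad\sum_t|{\rm err}_i^t|=o(\theta),
\end{equation}
uniformly in $i$.

\emph{Step 3: the kinks leave.} For $t<t_1$ we have $u_{t,1}=\nu$. So $a_{i1}$ changes by $\bar\eta Z_i$, and the main term of \eqref{eq:y} is $\bar\eta\|\phi_v\|^2a_{i1}Z_i'$. Up to time $t_1$, therefore, $|a_{i1}|\lesssim s_0\theta$, and $y_i$ moves by at most $O(s_0^2\theta)+o(\theta)\le c_1\theta/4$. This gives (a) up to time $t_1$.

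A neuron with $|y_i^0|\ge c_1\theta/2$ ends with $|y_i^{t_1}|\ge c_1\theta/4$. Any other neuron stays in the range of \eqref{eq:notch}. It has $a^t_{i1}\ge c\theta\bar\eta t$, and hence
\[
|y_i^{t+1}|\ge|y_i^t|+c\,\theta\bar\eta^2t-|{\rm err}_i^t| .
\]
Since $\bar\eta t_1\ge2s_0$, every neuron has $|y_i^{t_1}|\ge2c_2\theta$, for a suitable constant $c_2$.

A neuron with $|y_i^0|>2\theta_1$ has constant sign on the data up to time $t_1$, so it keeps $a_{i1}=a_{i2}=0$. The other $O(r\theta_1)$ neurons have $|a_{i1}|,|a_{i2}|\lesssim\theta$ and $|g_i|\lesssim\theta_1$. By \eqref{eq:scales}, for $t\le t_1$ and all data points,
\begin{equation}\label{eq:small}
|f_1^t(x)|,\ |f_2^t(x)|\lesssim\sqrt r\,\theta^3L\lesssim\epsilon/L,\qquad Q_t:=\sum_i(a^t_{i1})^2\lesssim r\theta_1\theta^2\lesssim\sqrt r\,\epsilon\,\zeta .
\end{equation}
For $t<t_1$, \eqref{eq:clock} gives $\tau-\gamma f_0\ge\zeta\tau/2=\sqrt L\,\epsilon/2$. So (b) holds up to time $t_1$.

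\emph{Step 4: the $\nu$-terms turn off.} The update of $A$ gives
\[
Q_{t+1}\le Q_t+2\eta'\sum_xu_{t,1}(x)f_1^t(x)+4(\eta'\mu'_t)^2 .
\]
A $\nu$-hinge with nonzero slope has $\sgn(\nu(x))f_1(x)\le\tau-\gamma f_0(x)$. By \eqref{eq:clock}, the right side is at most $2\zeta\tau$ for $t\ge t_1$, and at most $-\zeta\tau/2$ for $t\ge t_2$. Also $\eta'\le\epsilon=o(\zeta\tau)$. Hence
\[
Q_{t+1}-Q_t\le5\zeta\tau\,\eta'\mu'_t\quad(t_1\le t<t_2),\qquad Q_{t+1}-Q_t\le-\tfrac12\zeta\tau\,\eta'\mu'_t\quad(t\ge t_2).
\]
By the definition of $t_1$ and $t_2$, $\bar\eta\sum_{t_1\le t<t_2}\mu'_t\le2s_0\zeta+\bar\eta\lesssim\zeta$. Since $Q_t\ge0$, \eqref{eq:small} now gives
\begin{equation}\label{eq:off}
\bar\eta\sum_{t\ge t_1}\mu'_t\lesssim\zeta+\frac{Q_{t_1}}{\sqrt r\,\zeta\tau}\lesssim\zeta .
\end{equation}
This used Step 2 only up to time $t_1$. Together with Step 1, it yields $\mathcal T_t\le3s_0+O(\zeta)\le1$.

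\emph{Step 5: the kinks do not return.} Let $Y_i=|y_i^{t_1}|\ge2c_2\theta$. As long as $|y_i|\le2Y_i$, \eqref{eq:off} gives $|a_{i1}|\lesssim\theta+\zeta(Y_i+\theta_1)\lesssim\theta+\zeta Y_i$. Then \eqref{eq:y} and \eqref{eq:off} give
\[
|y_i^t-y_i^{t_1}|\le C\zeta^2Y_i+o(\theta)\le Y_i/2 .
\]
So $|y_i|$ stays in $[Y_i/2,2Y_i]$, which proves (c). Since $\sum_iY_i^2\lesssim r$ and $Y_i\lesssim\sqrt L$, we also get $\|\phi^t_o(x)-\phi_o^0(e_0)\|\lesssim\theta_1+\zeta^2=o(L^{-2})$ and $|g_i(x)|\lesssim\sqrt L$. This proves (a). Finally $|f_2|\le2\|A\|_F\lesssim\sqrt r$, which proves (b) and completes the induction.

Thus $\int f_2^t\,d\omega$ is $O(\epsilon/L)$ before time $t_1$, and zero from then on. By \eqref{eq:bench}, $\cl_\cd(f^t)\ge\opt_M+\frac32\epsilon$ for all $t$.

\paragraph{Finite batches.} Fix the initialization, $\eta'$ and $T$. Consider a sequence of runs whose $T$ empirical batch distributions converge to $\cd$. The iterates are bounded. Along a subsequence, the iterates, the hinge slopes and the values of $\sigma'$ all converge. The limit is a run with exact gradients, of the kind just analyzed, and the loss is continuous in the weights. So all runs whose batch distributions are close enough to $\cd$ have $\cl_\cd(f^t)>\opt_M+\epsilon$ for $t\le T$. The law of large numbers and dominated convergence finish the proof of Theorem \ref{thm:lower}. \qed

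\subsection{Derivation of the remaining results}
\paragraph{Theorem \ref{thm:upper}.} Apply Lemma \ref{lem:approx} to a function attaining $\opt_M$. The first term in the width condition gives $6M\sqrt\lambda\le\epsilon/4$, so $\cl(A^*,\W_0)\le\opt_M+\epsilon/4$. The third term gives the hypothesis of Lemma \ref{lem:good}. Since $\Gamma/B\asymp D^3N^2\Delta L^3$, the second gives the width required by Lemma \ref{lem:opt}. The failure probability is at most $4e^{-L}\le\delta$. \qed

\paragraph{Corollary \ref{cor:poly}.} Here $\kappa$ is the $D$-fold composition of $\psi(\rho)=\hat\sigma(\beta+(1-\beta)\rho)$, applied to the inner product. Let $\rho_i=\psi^{\circ i}(0)$. Since $\hat\sigma(\cos t)-\cos t=(\sin t-t\cos t)/\pi$, we have $\rho_{i+1}\ge\rho_i+c(1-\rho_i)^{3/2}$. So $\arccos\rho_i\le\min(\pi/2,C/i)$.

All Taylor coefficients of $\psi$ are nonnegative. Hence each nonconstant coefficient of $\psi^{\circ(i+1)}$ is at least $\psi'(\rho_i)\ge(1-\beta)(1-\arccos(\rho_i)/\pi)$ times that of $\psi^{\circ i}$. The product of these factors is at least $D^{-C}$. Also, $\psi\circ\psi$ dominates $\hat\sigma(\frac1{2\pi}+\frac\rho8)$ coefficientwise, and all coefficients of the latter are positive. So the coefficients of $\kappa$ up to degree $j_0$ are at least $c(j_0)D^{-C}$. The polynomials in question therefore have squared norm at most $D^CQ^2/c(j_0)$, and Theorem \ref{thm:upper} applies. \qed

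\paragraph{Corollary \ref{cor:scale}.} In the first case $\W_t=\W_0$, and the proof of Lemma \ref{lem:opt} needs no condition on $r$. In the second, apply Theorem \ref{thm:upper} to the loss $\ell(\alpha\hat y,y)/\alpha$, with radius $M/\alpha$, accuracy $\epsilon/\alpha$ and $\eta'=\epsilon/(8\alpha)$. Then $T\eta'\lesssim1$. \qed

\begin{thebibliography}{99}\small
\bibitem{ALS} Z. Allen-Zhu, Y. Li and Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
\bibitem{Bach} F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. JMLR, 2017.
\bibitem{BF} E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.
\bibitem{CG} Y. Cao and Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. NeurIPS, 2019.
\bibitem{CCZG} Z. Chen, Y. Cao, D. Zou and Q. Gu. How much over-parameterization is sufficient to learn deep ReLU networks? ICLR, 2021.
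\bibitem{COB} L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
\bibitem{CS} Y. Cho and L. Saul. Kernel methods for deep learning. NIPS, 2009.
\bibitem{D17} A. Daniely. SGD learns the conjugate kernel class of the network. NIPS, 2017. arXiv:1702.08503.
\bibitem{D20} A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. NeurIPS, 2020. arXiv:1911.09873.
\bibitem{DFS} A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NIPS, 2016.
\bibitem{HS} D. Holzm\"uller and I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. JMLR, 2022.
\bibitem{JGH} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{LLGY} Y. Li, Y. Lei, Z.-C. Guo and Y. Ying. Optimal rates for generalization of gradient descent for deep ReLU classification. NeurIPS, 2025. arXiv:2510.02779.
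\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability 22, 1994.
\bibitem{RR} A. Rahimi and B. Recht. Weighted sums of random kitchen sinks. NIPS, 2008.
\bibitem{Rio} E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. Journal of Theoretical Probability 22, 2009.
\bibitem{Tak} R. Takhanov. Multi-layer random features and the approximation power of neural networks. UAI, 2024. arXiv:2404.17461.
\bibitem{Wil} F. Williams, M. Trager, C. Silva, D. Panozzo, D. Zorin and J. Bruna. Gradient dynamics of shallow univariate ReLU networks. NeurIPS, 2019.
\bibitem{Z26} J. Zhou, P. Wang, Y. Lei, Y. Ying and D.-X. Zhou. Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764, 2026.
\bibitem{ZLB} L. Zhu, C. Liu and M. Belkin. Transition to linearity of general neural networks with directed acyclic graph architecture. NeurIPS, 2022.
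\bibitem{ZCZG} D. Zou, Y. Cao, D. Zhou and Q. Gu. Gradient descent optimizes over-parameterized deep ReLU networks. Machine Learning 109, 2020.
\end{thebibliography}

\end{document}
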